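# SUN-DSBO Revisited: A Short Proof of Linear Speedup for Nonconvex Decentralized Stochastic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Wang, Yao and Zhang (2026) introduced SUN-DSBO, a framework for decentralized stochastic bilevel optimization in which both levels may be nonconvex. Their main results state that two of its instances, one with gradient tracking and one without, converge at the rate $\mathcal O(1/\sqrt{nK})$ for $n$ agents and $K$ iterations. We prove both results by one short, self-contained argument. A difference of squares shows that the joint update of all variables is a descent direction for one smooth potential. The network and the decaying penalty are then handled by the triangle inequality in a norm on whole trajectories. The assumptions on the problem, the oracle and the network are unchanged, and the consensus bounds improve by a factor $\sqrt n$.

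## 1 Introduction

In decentralized stochastic bilevel optimization (DSBO), $n$ agents solve a nested problem while each samples only its own data and talks only to its neighbors. Meta-learning and hyperparameter tuning over networks are typical uses. If agent $i$ holds the objectives $f_i$ and $g_i$, the problem is

$$
\min_{x,y}\ F(x,y):=\frac1n\sum_{i=1}^n f_i(x,y)\qquad\text{s.t.}\qquad y\in\operatorname*{argmin}_{y'}\ G(x,y'):=\frac1n\sum_{i=1}^n g_i(x,y'). \tag{1}
$$

Most guarantees for (1), such as those of Zhu et al. (2024), need $G(x,\cdot)$ to be strongly convex. Ma et al. (2026) drop this requirement by running stochastic descent–ascent on a Moreau envelope penalty. Their Theorem 3.5 gives linear speedup for the basic method, SUN-DSBO-SE, under bounded gradient dissimilarity. Their Theorem 3.7 gives it for the tracking method, SUN-DSBO-GT, with no heterogeneity assumption.

The two proofs use Lyapunov functions with five and eight terms. Balancing the second takes more than a dozen step-size conditions. This raises a question: *can both theorems be obtained from one short argument?*

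### 1.1 First attempt: distance to the proximal point

The algorithms keep an auxiliary variable $\theta$ that follows a moving proximal point $\theta^*$. The original analysis measures its error by $\|\theta-\theta^*\|^2$. An attempt to shorten that analysis directly meets two obstacles.

First, $\theta^*$ is only Lipschitz, so its motion is separated off by Young's inequality. For step size $\lambda$, this multiplies the squared increment of $(x,y)$ by a factor of order $1/\lambda$. Appendices F.3 and G.3 of Ma et al. bound the factor by $2$, but with their parameters it equals $4/(\lambda\eta)-1$, where $\eta$ is a fixed strong convexity modulus. With this value, the sampling noise leaves a term that does not decay with $K$.

Second, the penalty $\mu_k$ varies. The increments fed to the tracker therefore contain $(\mu_k-\mu_{k-1})\nabla f_i$, and $\nabla f_i$ may be unbounded. Their Appendix G does not estimate this term.

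The proof below avoids the first obstacle and resolves the second.

### 1.2 Main contributions

- We replace both Lyapunov functions by one potential, which has no consensus or tracking terms and no weights to tune. A single identity gives its descent in all variables at once (Lemma A.1).
- We show that the decay of the penalty costs only a factor $2$ in the tracking estimate (Lemma A.3).
- We reduce both theorems to the same three scalar inequalities, solved under one explicit bound on the step size. The complete proof is Appendix A. It invokes no result of Ma et al. or of the works below.

**Related works.** The Moreau envelope reformulation and its penalty are due to Gao et al. (2023) and Liu et al. (2024). Our potential is a primal function plus a dual function-value gap. This idea comes from Yang et al. (2020; 2022), and the second of these papers uses it precisely to avoid needing a smooth inner solution. Sharma et al. (2022) and Cho and Yun (2023) use that gap for federated and shuffled descent–ascent. These analyses combine separate primal and dual estimates, whereas we differentiate the potential once. The resulting angle condition is the pseudogradient condition of Polyak and Tsypkin (1973). Wai (2020) uses such a condition on networks, with bounded heterogeneity and without tracking.

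Comparing norms of whole trajectories follows the small-gain method of Nedić et al. (2017). The closest network analysis is that of Xin et al. (2021), who study the same tracking recursion for a fixed single-level objective. They obtain a better dependence on the spectral gap through finer noise estimates and a matrix recursion, neither of which is needed here. See also Koloskova et al. (2021) and, for convex problems, Alghunaim (2026). These results do not cover a non-gradient update that changes with time. Zhang et al. (2026) study a different method for nonconvex federated bilevel problems. We know of no other proof of the SUN-DSBO theorems.

## 2 The method

### 2.1 Preliminaries

Write $z=(x,y)$ and $v=(z,\theta)$, where $\theta$ has the dimension of $y$. For $\gamma>0$ let

$$
q_i(v):=g_i(x,\theta)+\frac1{2\gamma}\|\theta-y\|^2,\qquad Q:=\frac1n\sum_{i=1}^n q_i,\qquad V_\gamma(z):=\min_\theta Q(z,\theta).
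$$

Thus $V_\gamma$ is the Moreau envelope of $G$. As in Ma et al., stationarity is measured by the gradient of the penalty function

$$
\Psi_\mu:=\mu F+G-V_\gamma .
$$

A bold letter denotes a stack $\mathbf a=(a_1,\dots,a_n)$ with one vector per agent. We put

$$
\bar a:=\frac1n\sum_i a_i,\qquad \Pi\mathbf a:=(a_i-\bar a)_i,\qquad \|\mathbf a\|^2:=\frac1n\sum_i\|a_i\|^2=\|\bar a\|^2+\|\Pi\mathbf a\|^2 .
$$

The weight matrix $W=(w_{ij})$ of the network acts by $(W\mathbf a)_i=\sum_jw_{ij}a_j$.

### 2.2 A unified recursion for both algorithms

The step size is $\lambda$ for $\theta$ and $c\lambda$ for $z$. In the notation of Ma et al., $\lambda=\lambda_\theta^k$ and $c=c_\lambda$. After $c$ is absorbed, the exact direction of agent $i$ at iteration $k$ is $h_i^k:=\mu_kA_i+B_i$, where

$$
A_i(v):=\big(c\nabla f_i(z),\,0\big),\qquad B_i(v):=\big(c[\nabla g_i(z)-\nabla_zq_i(v)],\ \nabla_\theta q_i(v)\big).
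$$

Let $d_i^k$ be $h_i^k(v_i^k)$ with the gradients of $f_i$ and $g_i$ replaced by their sampled versions. From arbitrary deterministic points $v_i^0$, both algorithms iterate

$$
\mathbf v^{k+1}=W(\mathbf v^k-\lambda\mathbf t^k),\qquad
\mathbf t^k=\begin{cases}\mathbf d^k&\text{(SUN-DSBO-SE)},\\[2pt] W(\mathbf t^{k-1}+\mathbf d^k-\mathbf d^{k-1})&\text{(SUN-DSBO-GT)},\end{cases} \tag{2}
$$

with $\mathbf t^{-1}=\mathbf d^{-1}=0$. These are Algorithms 1 and 2 of Ma et al.

## 3 Theoretical analysis

### 3.1 General assumptions

The assumptions are those of Ma et al. In particular, $F\ge\underline F$ for some constant $\underline F$.

**Assumption 3.1 (Smoothness).** Each $\nabla f_i$ is $L_1$-Lipschitz and each $\nabla g_i$ is $L_2$-Lipschitz in $(x,y)$.

**Assumption 3.2 (Stochastic oracle).** Samples are independent across agents and iterations. At every point, the sampled gradients of $f_i$ and $g_i$ are unbiased, with variances at most $\delta_f^2$ and $\delta_g^2$.

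**Assumption 3.3 (Network topology).** $W$ is nonnegative, symmetric and doubly stochastic. On the orthogonal complement of the constant vectors, its spectral radius is $\rho<1$.

### 3.2 Theoretical results

Throughout, the parameters satisfy

$$
0<\gamma<\frac1{2L_2},\qquad 0<c\le\frac16,\qquad \mu_k=\mu_0(k+1)^{-p}\quad\text{with }\mu_0>0,\ 0\le p\le1 .
$$

Set $L:=\mu_0L_1+24/\gamma$ and $\delta:=\mu_0\delta_f+2\delta_g$. The letter $C$ denotes a constant that depends only on $c$ and $L$. The potential is

$$
P_k(v):=\Psi_{\mu_k}(z)-\mu_k\underline F+Q(v)-V_\gamma(z), \tag{3}
$$

and its initial value is $P^0:=P_0(\bar v^0)$. We bound stationarity and the consensus error $\Delta^k:=\mathbb E\|\Pi\mathbf v^k\|^2$ together, through

$$
\mathcal E_K:=\frac1K\sum_{k=0}^{K-1}\Big(\mathbb E\|\nabla\Psi_{\mu_k}(\bar z^k)\|^2+\Delta^k\Big).
$$

**Results for SUN-DSBO-SE.** The following assumption is used only for this algorithm.

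**Assumption 3.4 (Gradient dissimilarity).** At every point, $\frac1n\sum_i\|\nabla f_i-\nabla F\|^2\le\sigma_f^2$ and $\frac1n\sum_i\|\nabla g_i-\nabla G\|^2\le\sigma_g^2$.

**Theorem 3.5.** *Let Assumptions 3.1–3.4 hold and let $0<\lambda\le c(1-\rho)/(54L)$. For every $K\ge1$, SUN-DSBO-SE satisfies*

$$
\mathcal E_K\le C\left[\frac{P^0}{\lambda K}+\frac{\lambda\delta^2}{n}+\frac{\Delta^0}{(1-\rho)K}+\frac{\lambda^2}{(1-\rho)^2}\Big(\delta^2+(\mu_0\sigma_f+2\sigma_g)^2\Big)\right].
$$

**Results for SUN-DSBO-GT.** Define the dissimilarity at a single point by

$$
\sigma(v):=\mu_0\|\Pi\mathbf A(v)\|+\|\Pi\mathbf B(v)\|.
$$

With tracking, only its value at the starting point appears, and no assumption is made about it.

**Theorem 3.6.** *Let Assumptions 3.1–3.3 hold and let $0<\lambda\le c(1-\rho)^2/(54L)$. For every $K\ge1$, SUN-DSBO-GT satisfies*

$$
\mathcal E_K\le C\left[\frac{P^0}{\lambda K}+\frac{\lambda\delta^2}{n}+\frac{\Delta^0}{(1-\rho)K}+\frac{\lambda^2}{(1-\rho)^4}\Big(\delta^2+\frac{\sigma(\bar v^0)^2}{K}\Big)\right].
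$$

**Linear speedup and consensus error.** The step sizes of Ma et al. now give their two theorems.

**Corollary 3.7.** *Fix any $c_\theta>0$ and take $\lambda=c_\theta\sqrt{n/K}$. Under the hypotheses of Theorems 3.5 and 3.6, respectively,*

$$
\text{SE:}\qquad\mathcal E_K=\mathcal O\Big(\frac{\mathcal C_1}{\sqrt{nK}}\Big)+\mathcal O\Big(\frac{n(\delta_f^2+\delta_g^2)}{(1-\rho)^2K}\Big)+\mathcal O\Big(\frac{n(\sigma_f^2+\sigma_g^2)}{(1-\rho)^2K}\Big),
$$

$$
\text{GT:}\qquad\mathcal E_K=\mathcal O\Big(\frac{\mathcal C_2}{\sqrt{nK}}\Big)+\mathcal O\Big(\frac{n(\delta_f^2+\delta_g^2)}{(1-\rho)^4K}\Big).
$$

*Here $\mathcal C_1=P^0+\Delta^0+\delta^2$ and $\mathcal C_2=\mathcal C_1+\sigma(\bar v^0)^2$. The implied constants depend only on $c,c_\theta,\mu_0$ and $L$.*

For GT, the first term dominates after $\mathcal O(n^3/(1-\rho)^8)$ iterations. For SE, it dominates after $\mathcal O(n^3\max\{1,(\sigma_f^2+\sigma_g^2)^2\}/(1-\rho)^4)$ iterations. In that regime, $\mathcal E_K\le\epsilon$ costs $\mathcal O(\epsilon^{-2})$ samples in total. These are Corollaries 3.6 and 3.8 of Ma et al.

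**Remark 3.8 (Relationship to the original statements).**

*Conclusions.* The stationarity bounds are those of Ma et al., and their consensus bounds are $\sqrt n$ times ours. Their $\mathcal C_1$ and $\mathcal C_2$ also depend on the initialization, since they contain the initial Lyapunov values. Those values include the initial consensus error and, for GT, the initial tracking error.

*Parameters.* Ma et al. require $p<1/4$ and

$$
c\le\frac{\gamma^{-1}-L_2}{16L_\theta\sqrt{L_2^2+\gamma^{-2}}},
$$

where $L_\theta$ is a Lipschitz constant of the minimizer $\theta^*(z)$ of $Q(z,\cdot)$. The identity $y=\theta^*+\gamma\nabla_yG(x,\theta^*)$ gives $L_\theta\ge1/(1+\gamma L_2)$, so their condition forces $c\le1/16$. Hence every choice of $p,c,c_\theta$ allowed there is allowed here.

*Horizon.* Both analyses need $\lambda$ to be small, that is, $K$ to be large relative to $c_\theta^2n$. Their conditions force $\lambda=\mathcal O(1-\rho)$ for SE and $\lambda=\mathcal O((1-\rho)^4)$ for GT. Ours have orders $1-\rho$ and $(1-\rho)^2$. The constants in the thresholds differ, which affects only the value of $K$ from which the $\mathcal O$-bounds are asserted.

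## 4 Conclusion

Both instances of SUN-DSBO follow a descent direction of the smooth potential (3), so they can be analyzed much like decentralized stochastic gradient descent. Tracking replaces the supremum of $\sigma$ by $\sigma(\bar v^0)/\sqrt K$, at the price of a second use of the mixing estimate. We have not tried to sharpen the dependence on $1-\rho$ to the level known for single-level problems.

## A Proofs for SUN-DSBO-SE and SUN-DSBO-GT

### A.1 Notations

For a random sequence $a=(a^k)_{k\ge0}$ of vectors or stacks, put $a^{-1}:=0$ and

$$
\|a\|_K^2:=\frac1K\sum_{k=0}^{K-1}\mathbb E\|a^k\|^2,\qquad(\partial a)^k:=a^k-a^{k-1}.
$$

The norm $\|\cdot\|_K$ obeys the triangle and Cauchy–Schwarz inequalities, and $\|\partial a\|_K\le2\|a\|_K$.

The gradient of $\|\theta-y\|^2/(2\gamma)$ is $(2/\gamma)$-Lipschitz, and $2L_2<1/\gamma$. Hence $\nabla q_i$ and $B_i$ are $(3/\gamma)$-Lipschitz. Since $A_i$ is $L_1$-Lipschitz, $h_i^k$ is $L$-Lipschitz. By induction, all iterates have finite second moments.

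### A.2 Preliminary lemmas

**Lemma A.1 (Descent direction).** *Let $S_k(v):=\big(\|\nabla\Psi_{\mu_k}(z)\|^2+\|\nabla_\theta Q(v)\|^2\big)^{1/2}$ and $\bar h^k:=\frac1n\sum_ih_i^k$. Then $0\le P_{k+1}\le P_k$, the gradient $\nabla P_k$ is $L$-Lipschitz, and*

$$
\langle\nabla P_k,\bar h^k\rangle\ge cS_k^2,\qquad\|\nabla P_k\|\le3S_k,\qquad\|\bar h^k\|\le3S_k .
$$

*Proof.* The function $Q(z,\cdot)$ is $(\gamma^{-1}-L_2)$-strongly convex, so it has a unique minimizer $\theta^*(z)$. Put

$$
\phi(z):=\nabla_zQ(z,\theta^*(z)),\qquad e:=\nabla_zQ(v)-\phi(z),\qquad r:=\nabla_\theta Q(v).
$$

Since $\nabla_zQ(v)=\big(\nabla_xG(x,\theta),(y-\theta)/\gamma\big)$ and $\gamma L_2<1/2$, strong convexity gives

$$
\|e\|^2\le(L_2^2+\gamma^{-2})\|\theta-\theta^*(z)\|^2\le\frac{L_2^2+\gamma^{-2}}{(\gamma^{-1}-L_2)^2}\|r\|^2\le5\|r\|^2. \tag{4}
$$

We first check that $V_\gamma$ is smooth, by the argument of Danskin (1966). At $v=(z,\theta^*(z'))$, both $r$ and $\nabla_zQ(v)-\phi(z')$ have norm at most $(3/\gamma)\|z-z'\|$. By (4), $\phi$ is therefore Lipschitz with constant $3(1+\sqrt5)/\gamma\le10/\gamma$. The difference $V_\gamma(z')-V_\gamma(z)$ lies between the values of $Q(z',\theta)-Q(z,\theta)$ at $\theta=\theta^*(z')$ and at $\theta=\theta^*(z)$. Both values are $\langle\phi(z),z'-z\rangle+\mathcal O(\|z'-z\|^2)$, so $\nabla V_\gamma=\phi$.

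Next, write

$$
P_k=\mu_k(F-\underline F)+(G-V_\gamma)+(Q-V_\gamma).
$$

Each bracket is nonnegative, the second because $G(z)=Q(z,y)$. Thus $0\le P_{k+1}\le P_k$. The Lipschitz constant of $\nabla P_k$ is at most $\mu_0L_1+L_2+23/\gamma\le L$.

Finally, with $\psi:=\nabla\Psi_{\mu_k}(z)$, the definitions give

$$
\nabla P_k=(\psi+e,\ r),\qquad\bar h^k=\big(c(\psi-e),\ r\big).
$$

The cross terms cancel in their inner product. By (4) and $c\le1/6$,

$$
\langle\nabla P_k,\bar h^k\rangle=c\|\psi\|^2-c\|e\|^2+\|r\|^2\ge c\|\psi\|^2+(1-5c)\|r\|^2\ge cS_k^2 .
$$

The two norm bounds follow from $\|\psi\pm e\|\le\|\psi\|+\sqrt5\|r\|\le\sqrt6\,S_k$. ∎

The next lemma is the standard estimate for repeated averaging.

**Lemma A.2 (Mixing).** *If $\mathbf a^{k+1}=W(\mathbf a^k+\mathbf b^k)$ for $k\ge0$, then*

$$
\sum_{k=0}^{K}\|\Pi\mathbf a^k\|^2\le\frac{\|\Pi\mathbf a^0\|^2}{1-\rho}+\frac1{(1-\rho)^2}\sum_{k=0}^{K-1}\|\Pi\mathbf b^k\|^2 .
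$$

*Proof.* Assumption 3.3 gives $\|\Pi\mathbf a^{k+1}\|\le\rho\|\Pi\mathbf a^k\|+\|\Pi\mathbf b^k\|$. By convexity of the square,

$$
\|\Pi\mathbf a^{k+1}\|^2\le\rho\|\Pi\mathbf a^k\|^2+\frac{\|\Pi\mathbf b^k\|^2}{1-\rho}.
$$

Sum over $k<K$ and rearrange. ∎

The last lemma is an elementary relative of Hardy's inequality.

**Lemma A.3 (Decaying penalty).** *For any sequence $a$, the sequence $\mu a:=(\mu_ka^k)_k$ satisfies $\|\partial(\mu a)\|_K\le2\mu_0\|\partial a\|_K$.*

*Proof.* We have

$$
(\partial(\mu a))^k=\mu_k(\partial a)^k-(\mu_{k-1}-\mu_k)a^{k-1},
$$

where the second term is absent for $k=0$. The first term has norm at most $\mu_0\|\partial a\|_K$.

Since $a^{k-1}=\sum_{j<k}(\partial a)^j$, Cauchy–Schwarz gives $\mathbb E\|a^{k-1}\|^2\le kK\|\partial a\|_K^2$ for $k\le K$. The mean value theorem gives $0\le k(\mu_{k-1}-\mu_k)\le\mu_0$. So the second term has squared norm at most

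$$
\|\partial a\|_K^2\sum_{k\ge1}k(\mu_{k-1}-\mu_k)^2\le\mu_0\|\partial a\|_K^2\sum_{k\ge1}(\mu_{k-1}-\mu_k)\le\mu_0^2\|\partial a\|_K^2 .\qquad∎
$$

### A.3 Convergence analysis

*Proof of Theorems 3.5 and 3.6.* Put

$$
(m,\sigma_*):=\begin{cases}(1,\ \mu_0\sigma_f+2\sigma_g)&\text{for SE},\\[2pt] (2,\ \sigma(\bar v^0)/\sqrt K)&\text{for GT},\end{cases}\qquad\beta:=\frac{\lambda}{(1-\rho)^m}.
$$

In both cases the step-size hypothesis gives $L\lambda\le L\beta\le c/54$. We derive three inequalities between the numbers

$$
s:=\big\|\big(S_k(\bar v^k)\big)_k\big\|_K,\qquad u:=\|\Pi\mathbf v\|_K,\qquad\nu:=\|\bar d\|_K .
$$

They measure stationarity, disagreement and the speed of the average. Note that $\mathcal E_K\le s^2+u^2$.

Split the sampled direction as $\mathbf d^k=\mathbf H^k+\boldsymbol\zeta^k+\boldsymbol\varepsilon^k$, where

$$
H_i^k:=h_i^k(\bar v^k),\qquad\zeta_i^k:=h_i^k(v_i^k)-h_i^k(\bar v^k),\qquad\varepsilon_i^k:=d_i^k-h_i^k(v_i^k).
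$$

Given the past, the $\varepsilon_i^k$ are centered and independent across agents. Each is made of the oracle error for $f_i$ at $(x_i^k,y_i^k)$ and those for $g_i$ at $(x_i^k,y_i^k)$ and $(x_i^k,\theta_i^k)$. By Minkowski's inequality, its root mean square is at most $\delta$. Together with the Lipschitz bound on $h_i^k$, this gives

$$
\|\boldsymbol\zeta\|_K\le Lu,\qquad\|\boldsymbol\varepsilon\|_K\le\delta,\qquad\|\bar\varepsilon\|_K\le\delta/\sqrt n. \tag{5}
$$

**Step 1. The average.** Since $\bar H^k=\bar h^k(\bar v^k)$, Lemma A.1 and (5) give

$$
\nu\le3s+Lu+\delta/\sqrt n. \tag{I}
$$

The matrix $W$ preserves averages, so (2) gives $\bar t^k=\bar d^k$ for both algorithms. Hence $\bar v^{k+1}=\bar v^k-\lambda\bar d^k$. By $P_{k+1}\le P_k$ and smoothness,

$$
P_{k+1}(\bar v^{k+1})\le P_k(\bar v^k)-\lambda\big\langle\nabla P_k(\bar v^k),\ \bar H^k+\bar\zeta^k+\bar\varepsilon^k\big\rangle+\frac{L\lambda^2}2\|\bar d^k\|^2 .
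$$

The term with $\bar\varepsilon^k$ has mean zero. Take expectations, sum over $k<K$ and divide by $\lambda K$. Lemma A.1, Cauchy–Schwarz and (5) yield

$$
cs^2\le\frac{P^0}{\lambda K}+3Lsu+\frac{L\lambda}2\nu^2. \tag{II}
$$

**Step 2. The disagreement.** Let $u_0:=\sqrt{\Delta^0/((1-\rho)K)}$. Lemma A.2, applied to $\mathbf v$, gives

$$
u\le u_0+\frac\lambda{1-\rho}\|\Pi\mathbf t\|_K. \tag{6}
$$

For SE, Assumption 3.4 gives $\sigma(v)\le\sigma_*$ for all $v$, because $\Pi$ removes the contribution of the quadratic term common to all $q_i$. Thus $\|\Pi\mathbf H\|_K\le\sigma_*$, and by (5),

$$
\|\Pi\mathbf t\|_K=\|\Pi\mathbf d\|_K\le\sigma_*+Lu+\delta .
$$

For GT, apply Lemma A.2 again, with $\mathbf a^k=\mathbf t^{k-1}$ and $\mathbf b=\partial\mathbf d$. By (5),

$$
(1-\rho)\|\Pi\mathbf t\|_K\le\|\partial\Pi\mathbf d\|_K\le\|\partial\Pi\mathbf H\|_K+2(Lu+\delta).
$$

Here $\Pi\mathbf H^k=\mu_k\Pi\mathbf A(\bar v^k)+\Pi\mathbf B(\bar v^k)$. Separating the term $k=0$, and using $\|\bar v^k-\bar v^{k-1}\|=\lambda\|\bar d^{k-1}\|$ for the others, we get

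$$
\|\partial\Pi\mathbf A(\bar v)\|_K\le\frac{\|\Pi\mathbf A(\bar v^0)\|}{\sqrt K}+L_1\lambda\nu .
$$

The same bound holds for $\mathbf B$, with $3/\gamma$ in place of $L_1$. Lemma A.3 then gives $\|\partial\Pi\mathbf H\|_K\le2(\sigma_*+L\lambda\nu)$.

For both algorithms, (6) therefore implies

$$
u\le u_0+2\beta\,(\sigma_*+\delta+Lu+L\lambda\nu). \tag{III}
$$

**Step 3. Solving the three inequalities.** By (I) and $L\lambda\le c/54$,

$$
\frac{L\lambda}2\nu^2\le\frac c4s^2+\frac c{36}L^2u^2+\frac{3L\lambda\delta^2}{2n}.
$$

Also $3Lsu\le\frac c4s^2+9L^2u^2/c$. Inserting both bounds in (II) gives

$$
s\le R+\frac{5L}c\,u,\qquad\text{where}\quad R^2:=\frac1c\Big(\frac{2P^0}{\lambda K}+\frac{3L\lambda\delta^2}n\Big). \tag{7}
$$

Inserting (7) in (I), and using $L\lambda\le c/54$ again, gives $L\lambda\nu\le R+Lu+\delta$. So (III) becomes

$$
u\le u_0+2\beta(\sigma_*+2\delta+R)+4L\beta u .
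$$

Since $4L\beta\le1/2$, we obtain $u\le2u_0+4\beta(\sigma_*+2\delta+R)$. With (7) and $\beta\le1/L$, it follows that

$$
\mathcal E_K\le s^2+u^2\le C\big(R^2+u_0^2+\beta^2(\delta^2+\sigma_*^2)\big).
$$

This is Theorem 3.5 for $m=1$ and Theorem 3.6 for $m=2$. ∎

*Proof of Corollary 3.7.* Since $\lambda\le\beta\le1/L$, we have $\Delta^0/((1-\rho)K)\le\Delta^0/(L\lambda K)$. For GT, we also have $\beta^2\sigma(\bar v^0)^2/K\le\sigma(\bar v^0)^2/(L^3\lambda K)$. Now substitute $\lambda K=c_\theta\sqrt{nK}$, $\lambda/n=c_\theta/\sqrt{nK}$ and $\lambda^2=c_\theta^2n/K$ in the two theorems. ∎
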